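# On Representation Complexity of Typical Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Huang and Russell constructed MDPs whose model lies in $\mathbf{AC}^0$ while the optimal $Q$-function does not, and asked whether a randomly sampled MDP behaves in the same way. Stronger separations are known, but only for MDPs designed to encode a hard problem. We prove that no design is needed. Consider an MDP on $n$ bits with $cn$ independent random actions, each of which tests and rewrites $k\ge 3$ bits. For densities $c$ from $O(1/k^2)$ up to the random $k$-SAT threshold, with high probability its optimal $Q$-function encodes on subcubes the value of *every* game against nature of size $n^{1/2-\varepsilon}$. It follows unconditionally that, on a suitable subcube, depth-$d$ circuits of size $\exp(n^{1/(2d)})$ predict $Q^*$ asymptotically no better than a constant does. Moreover, for each standard circuit class from $\mathbf{AC}^0$ to $\mathbf{P/poly}$, if any succinct polynomial-horizon MDP family has its exact $Q$-function outside the class, then almost every random family has neither a nontrivial approximation of $Q^*$ nor a nontrivial policy in the class. When every legal move is rewarded, the upper end of the density range is exact.

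## 1 Introduction

A reinforcement learning (RL) algorithm may fit the dynamics of its environment, or it may fit a value function or a policy directly. Either approach requires that the chosen target have a small representation. It is therefore natural to ask how much harder the value can be than the model that determines it.

Zhu et al. (2024) posed this question in terms of circuit complexity. Their main theorems state that a *majority MDP* has its transition and reward functions in $\mathbf{AC}^0$, while $Q^*\notin\mathbf{AC}^0$. This separation concerns exact computation. On the states used in their proof, the value is given by a Hamming distance, which $\mathbf{AC}^0$ circuits can estimate within any constant fraction of its range (Ajtai, 1983). Larger gaps are known under complexity assumptions. Feng and Zhong (2024) construct MDPs with $\mathbf{NP}$-complete values and policies, and Allender et al. (2002) construct factored MDPs in which even rough approximations are $\mathbf{PSPACE}$-hard.

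In all of these results, the hard computation is built into the environment by hand. They leave open whether the gap is typical, which is the subject of the first and third open questions of Zhu et al. We study MDPs whose actions are drawn independently at random, and show that almost every such MDP is as hard as the hardest designed one, up to a polynomial change of size.

Our contributions are the following.

- We determine when a random MDP separates $Q^*$ from its model in $\mathbf{AC}^0$. If every legal move is rewarded, the transition occurs exactly at the satisfiability threshold (Proposition 3.3).
- We prove that a random MDP is *universal*: a single sample simulates all games of size $n^{1/2-\varepsilon}$, and the starting state selects the game (Theorem 3.6).
- We strengthen the unconditional separation from exact computation to the optimal level of inapproximability in mean square, and extend it to policies (Theorem 3.7).
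- We prove that a separation for any succinct family implies one for almost every random family, against the same circuit class (Theorem 3.8). Thus $\mathbf{NP}$-hardness for deterministic MDPs and $\mathbf{PSPACE}$-hardness for stochastic MDPs pass from designed instances to almost all instances.

### 1.1 Related work

**Model versus value.** Dong et al. (2020) separate the two by counting linear pieces. The results closest to ours are those of Zhu et al. (2024), Feng and Zhong (2024) and Allender et al. (2002). We take from the last of these the idea of using interactive proofs to create a large gap in value. Littman et al. (1998) and Liberatore (2002) prove further worst-case results for succinct MDPs.

**Random planning.** Our distribution is a variant of the random STRIPS instances of Bylander (1996), who studies the existence of a plan for a random start and goal. We study the circuit complexity of the whole value function. We know of no earlier universality theorem for such a distribution.

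**Planted structures.** Comparing a random instance with a planted one is a standard method; see Achlioptas and Coja-Oghlan (2008). Massoulié et al. (2019) use a second moment argument to show that a path of length $o(\sqrt n)$ planted in a supercritical random graph cannot be detected. Our Lemma B.6 proves an analogue for a labelled hypergraph that has many cycles and carries out a computation.

**Random satisfiability.** Replacing a short clause by many full clauses is an idea of Friedgut (1999), and a quantitative comparison of this kind is used by Carenini (2026). Lemma B.1 is a version of that argument.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The symbol $\oplus$ denotes bitwise XOR, and $s_I$ is the restriction of a string $s$ to a tuple of coordinates $I$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Implicit constants may depend on all parameters declared fixed.

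## 2 Preliminaries

### 2.1 Markov Decision Process

An episodic MDP is a tuple $(\mathcal S,\mathcal A,H,\mathbb T,r)$ with horizon $H$, transition kernel $\mathbb T$ and rewards in $[0,1]$. Its optimal values satisfy $V^*_{H+1}=0$ and

$$Q_h^*(s,a)=r(s,a)+\mathbb E_{s'\sim\mathbb T(\cdot|s,a)}V^*_{h+1}(s'),\qquad V_h^*(s)=\max_a Q_h^*(s,a).$$

We abbreviate $Q^*=Q_1^*$ and $V^*=V_1^*$. A policy is a map $(h,s)\mapsto\pi_h(s)\in\mathcal A$, and $V^\pi(s)$ is its expected total reward from $s$.

A family of MDPs indexed by $n$ is *succinct* if states and actions have $\operatorname{poly}(n)$ bits, $H\le\operatorname{poly}(n)$, and polynomial-size circuits compute the reward from $(s,a)$ and the next state from $(s,a)$ and fair coins. It is *deterministic* if no coins are used.

### 2.2 Function approximation

An *approximator* is a function $\hat Q:\mathcal S\times\mathcal A\to[0,H]$. Actions are written in binary and values in binary fixed point. The constant $H/2$ has error at most $H/2$ everywhere, and every policy loses at most $H$ against the optimum. These are the trivial guarantees against which we measure circuits.

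### 2.3 Circuit complexity

Circuits are nonuniform and consist of AND, OR and NOT gates, with unbounded fan-in unless stated otherwise. Size is the number of vertices, and NOT gates do not count toward depth.

A *standard class* is one of the polynomial-size classes $\mathbf{AC}^i$ ($i\ge0$), $\mathbf{AC}^0[p]$ ($p$ prime), $\mathbf{ACC}^0$, $\mathbf{TC}^0$, $\mathbf{NC}^i$ ($i\ge1$) and $\mathbf{P/poly}$. Each is contained in $\mathbf{P/poly}$ and is closed under composition with $\mathbf{AC}^0$ circuits.

**Definition 2.1** (Game against nature; Papadimitriou, 1985). A *game* consists of a circuit $C(x,y)$ of fan-in at most two, with input $x\in\{0,1\}^\ell$ and moves $y\in\{0,1\}^q$. Each move belongs to the agent or to nature, and the first belongs to the agent. Set $\operatorname{val}(x,y)=C(x,y)$. Recursively, $\operatorname{val}(x,y_1,\dots,y_{j-1})$ is the maximum over $y_j$ of $\operatorname{val}(x,y_1,\dots,y_j)$ if the agent owns move $j$, and the average otherwise. The *size* of the game is that of $C$. The game is *deterministic* if nature has no moves.

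### 2.4 Random satisfiability

A random $k$-clause has $k$ distinct uniformly chosen variables with independent uniform signs. For each $k\ge3$ there is a threshold $\alpha_k$ such that $\lfloor cn\rfloor$ independent random $k$-clauses on $n$ variables are w.h.p. satisfiable if $c<\alpha_k$, and w.h.p. unsatisfiable if $c>\alpha_k$. This is due to Ding et al. (2022) for large $k$ and to Carenini (2026) for all $k$. It is known that $\alpha_k\ge\alpha_3\ge3.52$ (Kaporis et al., 2006) and that $\alpha_k=2^k\ln2-O(k)$ (Achlioptas and Peres, 2004). Our lower bounds use only satisfiability w.h.p. at some density above $c$.

## 3 Theoretical Results

We first define the random MDP. Section 3.1 treats exact computation by a short argument, and Section 3.2 states the main results.

**Definition 3.1** (Rule MDP). A *rule* consists of a *scope* $I$, which is an ordered tuple of $k$ distinct elements of $[n]$, a *precondition* $u\in\{0,1\}^k$, two *masks* $e^0,e^1\in\{0,1\}^k$, and a *reward* $\rho\in\{0,1\}$. A *rule MDP* has state space $\{0,1\}^n$ and one rule for each action. A rule is *enabled* at $s$ if $s_I=u$.

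- When an enabled rule is played, it *fires*: the agent receives $\rho$, a fair coin $\xi$ is tossed, and $s_I$ becomes $s_I\oplus e^\xi$.
- When a disabled rule is played, the reward is $0$ and the state is unchanged.

**Definition 3.2** (Random rule MDP). Fix $k\ge3$, $c>0$, $\theta\in(0,1]$, and a law $\kappa$ for $(e^0,e^1)$ that is invariant under permutations of the $k$ positions. The support of $\kappa$ is either all pairs (the *stochastic case*) or all pairs with $e^0=e^1$ (the *deterministic case*). The MDP $\mathcal M_n$ has $m=\lfloor cn\rfloor$ independent rules. In each rule, independently, $I$ and $u$ are uniform, $(e^0,e^1)\sim\kappa$, and $\rho\sim\operatorname{Bernoulli}(\theta)$.

The model of $\mathcal M_n$ always has constant-depth circuits of size $O(n)$. One AND gate per rule tests whether that rule is selected and enabled. The reward is an OR of such gates. The indicator that coordinate $i$ flips is an OR of such gates conjoined with literals of $\xi$, and one XOR then gives the new bit.

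### 3.1 Warm up example

**Proposition 3.3.** *Fix $d\ge2$, and let $H=H(n)\to\infty$ be polynomially bounded.*

1. *If $0<c<\alpha_k$, then w.h.p. every depth-$d$ circuit for $Q^*$ has size $\exp(\Omega(\min\{H,n\}^{1/(d-1)}))$.*
2. *If $\theta c>\alpha_k$, then w.h.p. $Q^*=r+H-1$, which has constant-depth circuits of size $O(n)$.*

*Proof.* The statement that a given rule is disabled is a random $k$-clause. In case 2, the clauses of the rewarding rules are w.h.p. unsatisfiable. Every state then enables a rewarding rule, which gives the formula.

In case 1, there is w.h.p. a state $s^\circ$ that enables no rule. Call a rule *solitary* if it has reward $1$, both its masks are nonzero, and its scope meets no other scope. The last condition has probability tending to $e^{-ck^2}$, so the expected number of solitary rules is $\Omega(n)$. Resampling one rule changes this number by at most $k+1$. By the bounded differences inequality, it is $\Omega(n)$ w.h.p.

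Choose $\ell+1$ solitary rules, where $\ell=\Theta(\min\{H,n\})$ and $\ell<H$. For $x\in\{0,1\}^\ell$, form $s_x$ from $s^\circ$ by writing the precondition of the $i$-th rule into its scope, with the first bit complemented if $x_i=0$. That rule can fire exactly $x_i$ times, and no rule other than these $\ell$ can ever fire. If $a$ is the last chosen rule, then $Q^*(s_x,a)=\sum_i x_i$. The units bit of this number is the parity of $x$, so Proposition A.1 applies. ∎

For $\theta=1$ and $H\ge n^{\Omega(1)}$, this answers the first question of Zhu et al. for our distribution at every density other than $\alpha_k$. Like their theorems, it relies only on the difficulty of counting exactly.

### 3.2 Universality of random MDPs

**Definition 3.4** (Universal MDP). The MDP $\mathcal M_n$ is *$N$-universal* if the following holds for every game of size at most $N$ (every deterministic game, in the deterministic case). There are two actions $a_0,a_1$ and states $s_x$, $x\in\{0,1\}^\ell$, such that:

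- the states form a subcube: for each $i$, one coordinate of $s_x$ is $x_i$ or $\neg x_i$, and the remaining coordinates are constant;
- the rules enabled at $s_x$ are exactly $a_0$ and $a_1$;
- for every horizon $H\ge1$, every $x$ and every $b\in\{0,1\}$,

$$|Q^*(s_x,a_b)-H\operatorname{val}(x,b)|\le\sqrt n,\qquad |V^*(s_x)-H\operatorname{val}(x)|\le\sqrt n. \tag{1}$$

Let $\eta=\kappa(e^0_1=e^1_1=1)$ and define

$$c_0=\frac{2}{\eta\,k(k-1)}.$$

**Remark 3.5** (The density $c_0$). On average, $ck/2$ rules require a given bit to have a given value, and each of them flips $\eta(k-1)$ other bits under both coin outcomes. So $c>c_0$ is the condition for these chains of rules to branch supercritically. For uniform masks, $c_0$ equals $4/(k(k-1))$ in the deterministic case and $8/(k(k-1))$ in the stochastic case. Both are below $\alpha_k$ for every $k\ge3$.

**Theorem 3.6** (Universality). *Let $c_0<c<\alpha_k$ and fix $\varepsilon\in(0,1/2)$. Then $\mathcal M_n$ is $n^{1/2-\varepsilon}$-universal w.h.p.*

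In the next two theorems, we assume that $c_0<c<\alpha_k$, that $H$ is polynomially bounded, and that $H/\sqrt n\to\infty$.

**Theorem 3.7** (Separation result, constant depth). *Fix $d\ge2$. W.h.p. there are a subcube $\{s_x\}$ and actions $a_0,a_1$ with the following properties, where $x$ and $b$ are uniform.*

1. *Every approximator of depth $d$ and size at most $\exp(n^{1/(2d)})$ satisfies*
$$\mathbb E\big(\hat Q(s_x,a_b)-Q^*(s_x,a_b)\big)^2\ge(1/4-o(1))H^2.$$
2. *Every policy of depth $d$ and size at most $\exp(n^{1/(2d+6)})$ satisfies $\mathbb E\,V^\pi(s_x)\le(1/2+o(1))H$, whereas $V^*(s_x)\ge(1-o(1))H$ for all $x$.*

The constant $1/4$ is optimal, because $\hat Q\equiv H/2$ attains it.

**Theorem 3.8** (Separation result, general classes). *Sample the MDPs $\mathcal M_n$ independently for all $n\ge k$. In the stochastic case, with probability one, the following are equivalent for every standard class $\mathcal C$ and every fixed $\delta\in(0,1/2)$.*

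- *(a) Some approximator in $\mathcal C$ has $\|\hat Q-Q^*\|_\infty\le(1/2-\delta)H$ on $\mathcal M_n$ for all large $n$.*
- *(b) Some policy in $\mathcal C$ has $\|V^\pi-V^*\|_\infty\le(1-\delta)H$ on $\mathcal M_n$ for all large $n$.*
- *(c) $\mathbf{PSPACE}\subseteq\mathcal C$.*
- *(d) Every succinct family of MDPs has its exact $Q^*$ and an optimal policy in $\mathcal C$.*

*In the deterministic case, the same holds with $\mathbf{NP}$ in (c) and with deterministic families in (d).*

By Proposition A.2, statements (a) and (b) are unconditionally false for $\mathbf{AC}^0$ and for every $\mathbf{AC}^0[p]$. For the larger classes, our separation is conditional on the failure of (c). By (d), no succinct family can yield a separation under a weaker assumption. In particular, the second question of Zhu et al., which concerns $\mathbf{AC}^i$, has a positive answer for some succinct family exactly when it has one for almost every random family.

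The density range cannot be enlarged by much. For $\theta=1$, Proposition 3.3 shows that its upper end is exact. For uniform deterministic masks, the next result shows that its lower end is within a factor $4$ of optimal, unless $\mathbf{NP}\subseteq\mathbf{P/poly}$.

**Proposition 3.9.** *In the deterministic case, if $c<1/(k(k-1))$ and $H$ is polynomially bounded, then w.h.p. $Q^*$ has polynomial-size circuits.*

**Remark 3.10** (Typical MDPs and typical states). Our theorems concern almost every MDP, but the hard states depend on the sample. This is unavoidable for our distribution. A uniformly random state w.h.p. enables a rewarding rule whose masks are zero, and such a state has value $H$.

The proofs are in Appendix B. For Theorem 3.6, we write a universal game as a system of rules and stretch each of its wires into a chain of about $\log^2n$ rules. A second moment bound shows that planting this system changes the law of $\mathcal M_n$ by $o(1)$. We then set the remaining bits so that no other rule can ever fire.

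## 4 Conclusions

Over a wide range of densities, an MDP with independent random local actions has a linear-size, constant-depth model, while its value function is complete for succinct planning. The gap between model and value is thus a property of almost every MDP in this range, and it persists for approximations and policies. Three questions remain.

1. Can the size $n^{1/2-\varepsilon}$ in Theorem 3.6 be raised to $n^{1-o(1)}$?
2. At exactly what density does universality begin?
3. Is there an equally simple distribution on MDPs for which the value is hard to approximate at uniformly random states?

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log 2-O(k)$. *J. Amer. Math. Soc.*, 2004.
- M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Ann. Pure Appl. Logic*, 1983.
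- E. Allender, S. Arora, M. Kearns, C. Moore and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*, 2002.
- T. Bylander. A probabilistic analysis of propositional STRIPS planning. *Artificial Intelligence*, 1996.
- G. Carenini. A polynomial scaling window for random $k$-SAT and a proof of the satisfiability conjecture. ECCC TR26-229, 2026.
- J. Ding, A. Sly and N. Sun. Proof of the satisfiability conjecture for large $k$. *Ann. of Math.*, 2022.
- K. Dong, Y. Luo, T. Yu, C. Finn and T. Ma. On the expressivity of neural networks for deep reinforcement learning. *ICML*, 2020.
- G. Feng and H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. *NeurIPS*, 2024. arXiv:2312.17248.
- E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*, 1999.
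- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.*, 2014.
- R. Impagliazzo, W. Matthews and R. Paturi. A satisfiability algorithm for $\mathrm{AC}^0$. *SODA*, 2012.
- A. Kaporis, L. Kirousis and E. Lalas. The probabilistic analysis of a greedy satisfiability algorithm. *Random Structures & Algorithms*, 2006.
- P. Liberatore. The size of MDP factored policies. *AAAI*, 2002.
- M. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. *JAIR*, 1998.
- L. Massoulié, L. Stephan and D. Towsley. Planting trees in graphs, and finding them back. *COLT*, 2019.
- C. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 1985.
- A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Math. Notes*, 1987.
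- J. Schmidt-Pruzan and E. Shamir. Component structure in the evolution of random hypergraphs. *Combinatorica*, 1985.
- A. Shamir. IP = PSPACE. *J. ACM*, 1992.
- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
- L. Valiant. Universal circuits. *STOC*, 1976.
- H. Zhu, B. Huang and S. Russell. On representation complexity of model-based and model-free reinforcement learning. *ICLR*, 2024. arXiv:2310.01706.

## A Supplementary Background

**Proposition A.1** (Håstad, 1986, 2014; Impagliazzo et al., 2012). *Fix $d\ge2$. A depth-$d$ circuit for the parity of $\ell$ bits has size $\exp(\Omega(\ell^{1/(d-1)}))$. A depth-$d$ circuit of size at most $S$ agrees with parity on at most a fraction $1/2+2^{-\Omega(\ell/(\log S)^{d-1})}$ of the inputs.*

**Proposition A.2** (Razborov, 1987; Smolensky, 1987). *For every prime $p$, majority is not in $\mathbf{AC}^0[p]$.*

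**Proposition A.3** (Valiant, 1976). *For each $N\ge2$ there is a fan-in-two circuit of size $O(N\log N)$, with $3N$ ordinary inputs and additional program inputs, that computes the function of any fan-in-two circuit with $3N$ inputs and at most $N$ gates when its program inputs are suitably fixed.*

**Proposition A.4** (Shamir, 1992). *Every $A\in\mathbf{PSPACE}$ has a public-coin interactive proof with perfect completeness and exponentially small soundness error. Thus, for each $\ell$, there is a game of size $\operatorname{poly}(\ell)$ with $\operatorname{val}(x)=1$ for $x\in A\cap\{0,1\}^\ell$ and $\operatorname{val}(x)\le2^{-\ell}$ for the other $x\in\{0,1\}^\ell$.*

**Proposition A.5** (Schmidt-Pruzan and Shamir, 1985). *If $c<1/(k(k-1))$, then w.h.p. all components of a random $k$-uniform hypergraph with $n$ vertices and $\lfloor cn\rfloor$ edges have $O(\log n)$ vertices.*

## B Proofs of Main Results

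### B.1 Useful results

**Lemma B.1** (A few short clauses). *Let $k\ge3$, $c<\alpha_k$ and $n'=(1-o(1))n$. Uniformly in $m_1\le cn$ and $m_2\le\sqrt n$, a formula on $n'$ variables with $m_1$ random $k$-clauses and $m_2$ random $(k-1)$-clauses, all independent, is satisfiable w.h.p.*

*Proof.* Let $B=\lceil n^{1/3}\rceil$. We claim that replacing one short clause by $B$ fresh $k$-clauses raises the probability of satisfiability by at most $O(B^{-2})$.

Condition on the other clauses and let $Z$ be their set of solutions. We may assume that $Z$ is nonempty. If exactly $b$ coordinates are constant on $Z$, a random $j$-clause is false throughout $Z$ with probability

$$\psi_j=2^{-j}(b)_j/(n')_j.$$

The probability of satisfiability is $1-\psi_{k-1}$ before the replacement and at most $(1-\psi_k)^B$ after it.

If $b<k+4n'/B$, then $\psi_{k-1}\le(b/n')^2=O(B^{-2})$, and the claim follows. Otherwise,

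$$\psi_k=\psi_{k-1}\frac{b-k+1}{2(n'-k+1)}\ge\frac{2\psi_{k-1}}B.$$

Since $\psi_{k-1}\le1/4$, we get $(1-\psi_k)^B\le e^{-2\psi_{k-1}}\le1-\psi_{k-1}$. This proves the claim.

Replace the short clauses one at a time. The total increase in probability is at most $O(\sqrt n/B^2)=o(1)$. The final formula has at most $cn+B\sqrt n=(c+o(1))n'$ random $k$-clauses, so it is satisfiable w.h.p. ∎

**Lemma B.2** (Reading a move from a policy). *Let $s_x,a_0,a_1$ be as in Definition 3.4. For a policy $\pi$, put $b_\pi(x)=1$ if $a_1$ occurs in the list $\pi_1(s_x),\dots,\pi_H(s_x)$ with no earlier $a_0$, and put $b_\pi(x)=0$ otherwise. Then*

$$V^\pi(s_x)\le H\operatorname{val}(x,b_\pi(x))+\sqrt n.$$

*The function $b_\pi$ is computed by $H$ copies of the policy circuit followed by a depth-three circuit of size $\operatorname{poly}(n,H)$.*

*Proof.* The state remains $s_x$, and no reward is paid, until $a_0$ or $a_1$ is played. If this never happens, the return is $0$. If it first happens at step $h$, the expected return is at most $Q_h^*(s_x,a_{b_\pi(x)})\le Q^*(s_x,a_{b_\pi(x)})$, and (1) applies. Finally,

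$$b_\pi(x)=\bigvee_h\Big([\pi_h(s_x)=a_1]\wedge\bigwedge_{h'<h}[\pi_{h'}(s_x)\ne a_0]\Big).\qquad ∎$$

### B.2 Proof of Theorem 3.6

Let $N=\lfloor n^{1/2-\varepsilon}\rfloor$. It suffices to verify Definition 3.4 for a single game $G$ of size $O(N\log N)$, built from the circuit of Proposition A.3. The input of $G$ consists of the program bits and $N$ ordinary inputs. The other $2N$ ordinary inputs are its moves. Odd moves belong to the agent. Even moves belong to nature in the stochastic case and to the agent in the deterministic case.

Indeed, given any game of size at most $N$, identify its $j$-th move with move $2j-1$ of $G$ if the agent owns it, and with move $2j$ otherwise. Fix the program accordingly, and fix the unused inputs to $0$. The unused moves do not affect any value, so we obtain the given game on a subcube of the inputs of $G$.

#### The pattern

We encode $G$ by rules on abstract variables. These are the *inputs* $x_i$ and further variables that start at $0$. We write $P\to Z$ for a rule with *guards* $P$ and *outputs* $Z$. It is enabled when its guards are $1$ and all its outputs are $0$. It sets its outputs to $1$ and changes nothing else.

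The *signals* are variables $z_1,\dots,z_q$, one for each move, and $f^0,f^1$ for each vertex $f$ of the circuit of $G$. The *core rules* are as follows.

1. For an agent move $j$ and each $b\in\{0,1\}$, include $z_{j-1}\to\{z_j,y_j^b\}$. For $j=1$ omit the guard; these two rules are $a_0$ and $a_1$.
2. For a move $j$ of nature, include a rule with guard $z_{j-1}$ and outputs $\{y_j^0,y_j^1\}$ that sets only $y_j^\xi$ to $1$. Also include $y_j^b\to z_j$ for each $b$.
3. For each input $x_i$ and each $b$, include $z_q\to x_i^b$ with the additional precondition $x_i=b$.
4. For a gate $g=f\wedge f'$, include $\{f^1,f'^1\}\to g^1$, $f^0\to g^0$ and $f'^0\to g^0$. Treat OR gates dually. For $g=\neg f$, include $f^b\to g^{1-b}$ for each $b$.
5. Include a *winning rule* with guards $z_q$ and $o^1$, where $o$ is the output vertex. It has no outputs and has reward $1$.

By adding binary trees of core rules $f\to f'$ on new signals, we arrange that each signal occurs as a guard at most twice. This increases the number of rules by a constant factor.

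Let $L=\lceil\log^2n\rceil$. Replace each occurrence of a signal $f$ as a guard of a core rule by a *cable* with new variables $v_0,\dots,v_L$. The cable has a *head* $f\to v_0$ and $L$ *links* $v_{j-1}\to v_j$. The core rule uses $v_L$ as its guard in place of $f$. Every rule now has at most three variables. Pad it to $k$ variables with new private variables, which it requires to be $0$.

Finally, we relax the links. We require only that both masks of link $j$ flip $v_j$; its other mask entries are arbitrary. Rules other than links are called *rigid* and keep their prescribed masks. All rewards except that of the winning rule are arbitrary. A *labelling* is a choice of all these arbitrary data.

We call this system the *pattern*. Let $R$ be its set of rules and $w=|R|=O(NL\log N)$. For large $n$,

$$w\le n^{1/2-\varepsilon/2},\qquad w(L+1)\le\sqrt n. \tag{2}$$

**Lemma B.3** (Value of the pattern). *Fix any labelling, and let $s_x$ have inputs $x$ and all other variables $0$. Exactly $a_0$ and $a_1$ are enabled at $s_x$, and the MDP formed by the pattern satisfies (1).*

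*Proof.* Every rule other than $a_0,a_1$ requires some non-input variable to be $1$. This proves the first statement.

*Upper bounds.* Inputs never change, and signals never return to $0$. Hence each core rule other than the winning rule fires at most once. Number the rules of a cable $0,\dots,L$, starting with the head. The variable $v_L$ is never reset, so rule $L$ fires at most once. For $j<L$, only rule $j+1$ can reset $v_j$, so it must fire between any two firings of rule $j$. Thus rule $j$ fires at most $L-j+1$ times. In total, the non-winning rules pay at most $w(L+1)$.

The variable $v_j$ becomes $1$ only when rule $j$ of its cable fires. By induction along the cable, $v_L=1$ implies that the source signal is $1$. So a core rule fires only when its original guards hold.

Say that move $j$ is made with value $b$ when $y_j^b$ is set. By items 1 and 2, moves are made in order and at most once each, and a move of nature is a fresh fair coin. By induction over the circuit, $f^b$ is set only if $f$ evaluates to $b$ on $x$ and every completion of the moves made so far. Therefore the winning rule can fire only after all moves have been made and $C(x,y)=1$.

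Let $\Phi_h$ be the game value of $x$ and the moves made before step $h$. A move of the agent cannot increase it, a move of nature preserves its expectation, and any other step leaves it unchanged. Under every policy it is therefore a nonnegative supermartingale. It equals $1$ from the time the winning rule fires. So that rule fires with probability at most $\operatorname{val}(x)$, and with probability at most $\operatorname{val}(x,b)$ if the first action is $a_b$. It pays at most $H$ in total, and (2) gives the upper bounds in (1).

*Lower bounds.* If the source of an unused cable is $1$, its rules can be fired once each, in order. At each turn the guard has just been set, and the output and padding are still $0$. Thus the agent can fire any core rule whose original precondition holds, by first running that rule's cables.

The agent plays the game optimally and then evaluates the circuit, firing each rule at most once. If $C(x,y)=1$, the winning rule is enabled within $w$ steps and can be played in every later step. The expected reward is at least $(H-w)\operatorname{val}(x)\ge H\operatorname{val}(x)-w$. The same argument with first action $a_b$ gives $H\operatorname{val}(x,b)-w$. ∎

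#### Connected subsets of the pattern

Two pattern rules are *neighbours* if they share a variable. By construction, neighbours share exactly one variable, and each rule has at most $\Delta=O(1)$ neighbours. A link has exactly two neighbours, one sharing its guard and the other its output.

For $J\subseteq R$, let $\nu(J)$ be the number of variables in its rules. A rule of $J$ is *interior* if it is a link with both neighbours in $J$. Let $i(J)$ be the number of interior rules.

**Lemma B.4.** *If $K\subseteq R$ is connected and $|K|=j$, then*

$$j-i(K)=O(1+j/L),\qquad kj-\nu(K)\le j-1+j/L.$$

*Proof.* Deleting all links splits the pattern into connected *clusters*. A cluster consists of one core rule, or of two core rules sharing one variable, together with the heads attached to their outputs. It has at most eight rules, and its rule–variable incidence graph is a tree.

Let $\zeta\le j/L$ be the number of cables whose links all lie in $K$. A path in $K$ can pass from one cluster to another only through such a cable. Hence $K$ meets at most $\zeta+1$ clusters and has $O(1+\zeta)$ rigid rules.

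The links of $K$ form maximal runs. Unless $K$ is a single run, each run neighbours a rigid rule of $K$. There are therefore $O(1+\zeta)$ runs, each with at most two non-interior links. This proves the first bound.

The incidence graph of $K$ has $j+\nu(K)$ vertices and $kj$ edges. Each of its cycles passes through all the links of some cable. Cutting each of the $\zeta$ complete cables at one edge leaves a forest, so $kj-\zeta\le j+\nu(K)-1$. ∎

Call a map $\tau:J\to R$ *admissible* if it is injective and sends neighbours to neighbours.

**Lemma B.5.** *The number of pairs $(K,\tau)$ with $K$ connected, $|K|=j$ and $\tau:K\to R$ admissible is at most $w^2L^{O(1+j/L)}$.*

*Proof.* By Lemma B.4, there is an integer $\Gamma=O(1+j/L)$ such that every connected set of $j$ rules has at most $\Gamma$ rigid rules.

We first count the sets $K$. At most $w$ of them have no rigid rule. For the others, join two rigid rules if they are neighbours or lie at opposite ends of a cable. This graph has maximum degree at most $\Delta$, and the rigid rules of $K$ are connected in it. Encoding them by a walk around a spanning tree gives at most $w\Delta^{O(\Gamma)}$ possibilities. To determine $K$, it remains to say how far $K$ extends into each of the at most $\Delta\Gamma$ adjacent cable ends. This gives a further factor of at most $(L+1)^{\Delta\Gamma}$.

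Now fix $K$, and order it so that every rule after the first has an earlier neighbour, called its parent. The first rule has at most $w$ possible images. Each later rule has at most $\Delta$ possible images, given the earlier ones.

A later rule has at most one possible image if its parent is not the first rule and is mapped to a link. Indeed, that link has two neighbours, and one is already the image of the grandparent. Since $\tau(K)$ is connected, it contains at most $\Gamma$ rigid rules. So all but at most $\Delta(\Gamma+1)$ of the later images are forced, and there are at most $w\Delta^{\Delta(\Gamma+1)}$ maps. Multiplying the two counts proves the lemma. ∎

#### Planting the pattern

Let $\mu$ be the law of one random rule, so that $\mathcal M_n$ has law $\mathbb P_0=\mu^m$. We define the *planted law* $\mathbb P_1$ by the following independent choices.

- Choose a uniform injection $\phi$ of the pattern variables into $[n]$, and a uniform bit $\sigma_v$ for each variable $v$. Coordinate $\phi(v)$ will store $v\oplus\sigma_v$.
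- For each pattern rule, choose a uniform ordering of its $k$ variables.
- For each pattern rule $t$, draw its masks and reward from $\kappa\times\operatorname{Bernoulli}(\theta)$, conditioned on the requirements of the pattern. Let $1/\lambda_t$ be the probability of those requirements.
- Choose a uniform injection $\iota:R\to[m]$.

Action $\iota(t)$ is the rule $t$, with its ordered scope mapped by $\phi$ and its precondition shifted by $\sigma$. The other $m-w$ actions are independent samples from $\mu$, which we call *background rules*.

Since $\kappa$ is invariant under permutations, the conditioning does not depend on the ordering. We have $\lambda_t=1/\eta$ for links. For rigid rules, $\lambda_t=O(1)$ by the assumptions on $\theta$ and on the support of $\kappa$.

**Lemma B.6** (The pattern is undetectable). *If $c>c_0$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is $o(1)$.*

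*Proof.* For $J\subseteq R$, let $\Lambda_J$ be the density, with respect to $\mu^J$, of the tuple of planted rules indexed by $J$.

*Step 1: a pointwise bound.* Let $|J|=j$ and fix a tuple $\omega=(\omega_t)_{t\in J}$. Let $p_t$ be the probability of the masks and reward of $\omega_t$ under $\kappa\times\operatorname{Bernoulli}(\theta)$. Then

$$\mu^J(\omega)\ge(2n)^{-kj}\prod_{t\in J}p_t.$$

Given the orderings, $\omega$ determines $\phi$ and $\sigma$ on all $\nu(J)$ variables. Its conditional probability under planting is therefore at most

$$\frac{\prod_{t\in J}\lambda_tp_t}{2^{\nu(J)}(n)_{\nu(J)}}.$$

For an interior link, $\omega$ also determines the positions of the guard and the output in its scope. They are the positions of the coordinates shared with the preceding and the following rule. So the orderings are compatible with $\omega$ with probability at most $(k(k-1))^{-i(J)}$.

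By (2), uniformly in $J$, we have $(n)_{\nu(J)}=(1-o(1))n^{\nu(J)}$ and $(m)_j=(1-o(1))(cn)^j$. Hence

$$\frac{\|\Lambda_J\|_\infty}{(m)_j}\le(1+o(1))\,W(J),\qquad W(J):=\frac{(2n)^{kj-\nu(J)}\prod_{t\in J}\lambda_t}{(cn)^j\,(k(k-1))^{i(J)}}. \tag{3}$$

The weight $W(J)$ is the product of the weights of the connected components of $J$.

Put $\beta=c_0/c<1$, and let $K$ be connected with $|K|=j$. The second bound of Lemma B.4 gives

$$W(K)\le(2n)^{-1+j/L}\,(k(k-1))^{-i(K)}\prod_{t\in K}\frac{2\lambda_t}{c}.$$

Each interior link contributes the factor $2/(c\eta k(k-1))=\beta$, and every other rule contributes $O(1)$. The first bound of Lemma B.4 now yields

$$W(K)\le(2n)^{-1+j/L}\,\beta^j\,e^{O(1+j/L)}. \tag{4}$$

*Step 2: the second moment.* The density of $\mathbb P_1$ with respect to $\mathbb P_0$ is $\Lambda(\omega)=\mathbb E_\iota\Lambda_R(\omega\circ\iota)$. For independent injections $\iota,\iota'$,

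$$\mathbb E_0\Lambda^2=\mathbb E_{\iota,\iota'}\,\mathbb E_0\big[\Lambda_R(\omega\circ\iota)\Lambda_R(\omega\circ\iota')\big].$$

Let $J=\{t:\iota(t)\in\iota'(R)\}$, and define $\tau:J\to R$ by $\iota'(\tau(t))=\iota(t)$. Any given pair $(J,\tau)$ occurs with probability at most $1/(m)_{|J|}$.

Integrate out the actions used by only one of the two injections. The inner expectation becomes that of $\Lambda_J\Lambda_{\tau(J)}$, with both densities evaluated on the shared actions. This is at most $\|\Lambda_J\|_\infty$, because $\Lambda_{\tau(J)}$ has mean one. It vanishes unless $\tau$ is admissible, because two planted scopes intersect exactly when the corresponding pattern rules are neighbours.

An admissible pair $(J,\tau)$ is determined by the set of its restrictions to the components of $J$. By (3),

$$\mathbb E_0\Lambda^2\le(1+o(1))\sum_{(J,\tau)}W(J)\le(1+o(1))\prod_{(K,\tau)}\big(1+W(K)\big).$$

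The sum runs over all admissible pairs, including the empty one, and the product runs over those with $K$ connected and nonempty. By (4) and Lemma B.5, for some constant $D$,

$$\sum_{(K,\tau)}W(K)\le\frac{w^2L^D}{n}\sum_{j\ge1}\Big(\beta\,(2nL^D)^{1/L}\Big)^j.$$

Since $L\ge\log^2n$, the ratio of this geometric series tends to $\beta<1$. By (2), the right side is $o(1)$. Thus $\mathbb E_0\Lambda^2\le1+o(1)$. By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{\mathbb E_0\Lambda^2-1}=o(1)$. ∎

We can now complete the argument.

*Proof of Theorem 3.6.* Universality is a property of the list of rules. By Lemma B.6, it suffices to prove that it holds w.h.p. under $\mathbb P_1$.

Condition on all the choices defining the planted rules, and let $X$ be the image of $\phi$. Then $|X|\le kw$. The expected number of background rules with at least two coordinates in $X$ is $O(w^2/n)=o(1)$. The expected number with exactly one is $O(w)=o(\sqrt n)$. So w.h.p. there are none of the first kind and at most $\sqrt n$ of the second.

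For each background rule, form the clause stating that its precondition fails at some coordinate outside $X$. Condition on which positions of each background scope lie in $X$. On the event above, the clauses are independent random $k$-clauses and $(k-1)$-clauses on $[n]\setminus X$. By Lemma B.1, they w.h.p. have a common satisfying assignment.

Define $s_x$ to equal this assignment outside $X$. On $X$, let it be the initial state of the pattern, shifted by $\sigma$. Planted rules change only coordinates in $X$. By induction on time, every background rule stays disabled along every trajectory from $s_x$. Playing such a rule merely wastes a step, which affects neither bound in Lemma B.3. That lemma therefore verifies Definition 3.4 for $G$, and hence for all games of size at most $N$. ∎

### B.3 Proof of Theorem 3.7

Apply Theorem 3.6 with $\varepsilon=1/(4d+12)$ to the one-move game

$$C(x,b)=x_1\oplus\dots\oplus x_\ell\oplus b,\qquad \ell=\Theta(n^{1/2-\varepsilon}).$$

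Write $\chi=2C-1$. Every bit of $(s_x,a_b)$ is a constant or a literal in $(x,b)$. So each output bit $F$ of $\hat Q(s_x,a_b)$ has a depth-$d$ circuit of size $S=O(\exp(n^{1/(2d)}))$ in $(x,b)$.

We have $\ell/(\log S)^{d-1}\to\infty$. Proposition A.1, applied to $F$ and to $\neg F$, gives $|\mathbb E[F\chi]|=o(1)$ uniformly in $F$. The place values of the output bits that can be nonzero sum to at most $2H$. Hence $|\mathbb E[\hat Q\chi]|=o(H)$. Since $\mathbb E\chi=0$,

$$\mathbb E(\hat Q-HC)^2=\mathbb E(\hat Q-H/2)^2-H\,\mathbb E[\hat Q\chi]+H^2/4\ge(1/4-o(1))H^2.$$

By (1), replacing $HC$ by $Q^*$ changes the left side by at most $2H\sqrt n=o(H^2)$. This proves part 1.

For part 2, $\operatorname{val}(x)=1$ for every $x$, so $V^*(s_x)\ge H-\sqrt n$. The function $b_\pi$ of Lemma B.2 has depth $d+3$ and size at most $S'$, where $\log S'=O(n^{1/(2d+6)})$. We have $\ell/(\log S')^{d+2}\to\infty$, so Proposition A.1 gives $\mathbb E\,C(x,b_\pi(x))\le1/2+o(1)$. Averaging the inequality of Lemma B.2 over $x$ completes the proof. ∎

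### B.4 Proof of Theorem 3.8

By Theorem 3.6 and independence, for large $t$ the probability that no $n\in[t,2t]$ gives an $n^{1/4}$-universal $\mathcal M_n$ is at most $2^{-t}$. By the Borel–Cantelli lemma, almost surely every sufficiently large interval $[t,2t]$ contains such an $n$. Fix a sequence with this property. For large $\ell$, any game of size $\operatorname{poly}(\ell)$ of the appropriate type is then realized in some $\mathcal M_n$ with $\ell\le n\le\operatorname{poly}(\ell)$.

We will use the following observation. If $\mathbf P\subseteq\mathcal C$, then circuit evaluation is in $\mathcal C$, and hardwiring the circuit to be evaluated shows that $\mathcal C=\mathbf{P/poly}$.

**(d) implies (a) and (b).** The family $(\mathcal M_n)$ is succinct, and it is deterministic in the deterministic case.

**(c) implies (d).** By the observation, $\mathcal C=\mathbf{P/poly}$. Regard the model circuits and the unary horizon as part of the input. Each $Q^*_h(s,a)$ is a dyadic rational with polynomially many bits. Depth-first evaluation of the Bellman recursion computes it, and the least optimal action, in polynomial space.

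For deterministic models, the question whether $Q_h^*(s,a)$ reaches a given value for some $a$ with a given prefix is in $\mathbf{NP}$. Binary search therefore finds the value and an optimal action in polynomial time with an $\mathbf{NP}$ oracle. In either case, (c) gives polynomial-size circuits, into which we hardwire the model.

**(a) or (b) implies (c), stochastic case.** Let $A\in\mathbf{PSPACE}$, and write $A(x)$ for its indicator. Form a game in which the agent first announces a bit $b$. The games of Proposition A.4 for $A$ and for its complement are then played in turn. The payoff is that of the first game if $b=1$ and of the second if $b=0$. Thus

$$\operatorname{val}(x,A(x))=1,\qquad\operatorname{val}(x,1-A(x))\le2^{-\ell}.$$

Under (a), equation (1) shows that, for large $\ell$, we have $x\in A$ exactly when $\hat Q(s_x,a_1)>H/2$. Comparison with a constant is in $\mathbf{AC}^0$, so $A\in\mathcal C$.

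Under (b), consider any realized game and any $x$ with $\operatorname{val}(x)=1$. By (1), $V^\pi(s_x)\ge\delta H-\sqrt n$. For large $n$, Lemma B.2 gives

$$\operatorname{val}(x,b_\pi(x))\ge\delta-2\sqrt n/H\ge\delta/2. \tag{5}$$

In the game above, this forces $b_\pi(x)=A(x)$ for large $\ell$. Since $b_\pi\in\mathcal C$, we again get $A\in\mathcal C$.

**(a) or (b) implies (c), deterministic case.** Let $A\in\mathbf{NP}$. Under (a), use the game whose first move is ignored and whose other moves supply a witness to a verifier for $A$. Then $\operatorname{val}(x,1)=A(x)$, and the same comparison gives $A\in\mathcal C$.

Under (b), inequality (5) still holds. For any $A'\in\mathbf P$, apply it to the one-move game that pays $1$ exactly when $b=A'(x)$. This shows that $\mathbf P\subseteq\mathcal C$, so $\mathcal C=\mathbf{P/poly}$.

Next, for each prefix length, consider the game whose input is $x$ together with a prefix of a witness for $A$, and whose moves are the remaining witness bits. By (5), if the prefix extends to a valid witness, it still does after $b_\pi$ is appended. Chaining these circuits and then running the verifier decides $A$ with polynomial size. Hence $A\in\mathbf{P/poly}=\mathcal C$. ∎

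### B.5 Proof of Proposition 3.9

By Proposition A.5, w.h.p. each component of the hypergraph of scopes has $O(\log n)$ coordinates, and hence polynomially many local states. Let $F_i(s,t)$ be the largest reward obtainable from $s$ in at most $t$ steps using only the rules of component $i$. Dynamic programming over the local states computes $F_i(s,t)$ for all $t\le H$ in polynomial time.

Transitions are deterministic, rewards are nonnegative, and different components do not interact. Therefore

$$V_h^*(s)=\max\Big\{\sum_iF_i(s,t_i)\ :\ t_i\in\{0,1,\dots\},\ \sum_it_i\le H-h+1\Big\}.$$

A second dynamic program, over the components and the remaining steps, computes this maximum in polynomial time. One Bellman step gives $Q^*$, and hardwiring the rules gives a polynomial-size circuit. ∎
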